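# A Short Proof of Average Step Convergence of Linear-TD(0)

Claude

*Autonomous unpublished manuscript*

**Abstract**

Westerdale proved that the average steps of linear-TD(0) converge, with or without a discount, for arbitrary features on any strongly connected finite Markov chain. We give a short proof that follows the steps themselves instead of the distance to a limit. Each step is a fixed matrix times the step before, and one inequality shows that this matrix shortens it. The step lengths are then bounded by a geometric series. The proof treats both cases together, uses no eigenvalues, and does not need to know beforehand that a fixed point exists. It yields both limit formulae and an explicit range for the step size parameter. One more paragraph gives the formula for a vanishing discount.

**Key Words:** temporal difference, average step convergence, average reward, arbitrary features, constant step size.

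## 1 Introduction

Linear-TD(0) estimates the value of a state by a weighted sum of the state's features, and it corrects the weights after every transition. Replacing each random correction by its average gives a deterministic sequence of weight vectors. Convergence of that sequence is *average step convergence*.

Sutton and Barto sketch a proof for discounted payoffs [7, pp. 206–7]. Westerdale [12] proves convergence with or without a discount, and he finds the limits. His features may be linearly dependent, their span may contain the constant function, and his chain may be periodic. This paper gives a simpler proof of his theorem in the same generality.

The undiscounted method also has a history under the name *average reward* TD. Tsitsiklis and Van Roy [9] treated independent features whose span excludes the constant function. Zhang, Zhang and Maguluri [15] admitted the constant function by working in a suitable subspace. Wang and Zhang [11] dropped independence in the discounted case, and Xie, Liu, Chandra and Zhang [14] dropped it in the undiscounted case. Tian, Chen, Paschalidis and Olshevsky [8] keep independent features and alter the algorithm so that its fixed point is unique. These papers study the random sequence, which is a harder problem than ours. What concerns us is their analysis of the average step.

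That analysis begins by finding the fixed points, and then it shows that the distance to them decreases. With arbitrary features the linear system for a fixed point can be singular, so its solvability needs an argument of its own. Xie et al. introduce a decomposition of the feature matrix for this purpose. Westerdale makes the system nonsingular by adding a projection, and then he locates the eigenvalues. Solvability is likewise one of the two conditions in the convergence criterion of Wu, Greenwald and Parr [13].

We avoid this stage by adding up the steps, as in the usual proof of Banach's contraction principle [1]. Call a change of weights *idle* if it alters no temporal difference. We show two things. Every step is orthogonal to the idle vectors, and the matrix that turns one step into the next shortens every vector that is not idle. Convergence follows at once, and the limit can be identified afterwards.

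Section 2 fixes the notation, and section 3 contains the whole proof. Section 4 lets the discount go to zero. Sections 5 and 6 draw some consequences, and section 7 compares the proof with earlier ones.

## 2 Definitions and Notation

### 2.1 The Chain and its Averages

All vectors are real column vectors.¹ We write $\mathbf x\cdot\mathbf y$ for the usual inner product, $\|\mathbf x\|$ for Euclidean length, and $\mathbf e$ for a vector of ones.

Let $P$ be the transition matrix of a strongly connected Markov chain on $N$ states. A transition $i\to j$ is *legal* if $P_{ij}>0$. Such a chain has a unique probability vector $\mathbf p$ with $\mathbf p^\top P=\mathbf p^\top$, and all its entries are positive [5, section 1.7]. Let $D$ be the diagonal matrix with diagonal $\mathbf p$.

For a quantity $g_{ij}$ that depends on the transition $i\to j$, we write

$$E[g_{ij}]=\sum_{ij}p_iP_{ij}\,g_{ij}.$$

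The two ends of a transition have the same distribution. So for any function $f$ of the state,

$$E[f_i]=E[f_j].\tag{1}$$

State $i$ has payoff $m_i$. The average payoff is $\bar m=E[m_i]$, and the *excess payoff* is $a_i=m_i-\bar m$. Thus $E[a_i]=0$.

¹ Westerdale uses row vectors, so our $\mathbf v$ is his $\mathbf v^\top$.

### 2.2 The Average Step

State $i$ has a feature vector $\boldsymbol\psi_i\in\mathbb R^{\hat N}$, and $\Psi$ is the matrix whose $i$'th row is $\boldsymbol\psi_i^\top$. We assume nothing about $\Psi$. We put

$$L=E\big[\|\boldsymbol\psi_i\|^2\big].$$

Fix a *discount* $\delta$ with $0\le\delta<1$, and a *step size parameter* $\varepsilon>0$. A weight vector $\mathbf x$ gives value estimates $\bar{\mathbf x}=\Psi\mathbf x$. On the transition $i\to j$ it gives the *temporal difference*

$$\Delta\mathbf x=\bar x_i-(1-\delta)\,\bar x_j .$$

When the weights are $\mathbf v$ and that transition occurs, linear-TD(0) adds $\varepsilon(a_i-\Delta\mathbf v)\boldsymbol\psi_i$ to the weights. So the *average step* is

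$$\mathbf s(\mathbf v)=\varepsilon\,E[(a_i-\Delta\mathbf v)\,\boldsymbol\psi_i]=\varepsilon\,(\mathbf r-M\mathbf v),\tag{2}$$

where

$$\mathbf r=\Psi^\top D\,\mathbf a,\qquad M=\Psi^\top D\,(I-(1-\delta)P)\,\Psi .$$

Note that $M\mathbf x=E[(\Delta\mathbf x)\,\boldsymbol\psi_i]$. We write $M_\delta$ when we need to display the discount.

From any starting vector $\mathbf v^{(0)}$ we define

$$\mathbf s^{(n)}=\mathbf s(\mathbf v^{(n)}),\qquad \mathbf v^{(n+1)}=\mathbf v^{(n)}+\mathbf s^{(n)}.$$

Subtracting two successive instances of (2) cancels the payoffs and leaves

$$\mathbf s^{(n+1)}=(I-\varepsilon M)\,\mathbf s^{(n)}.\tag{3}$$

### 2.3 Idle Vectors

In the terminology of [12], $\mathbf x$ is *happy* if $\bar{\mathbf x}$ is a multiple of $\mathbf e$, and it is a *kernel vector* if $\bar{\mathbf x}=0$. These vectors form subspaces $\mathcal H\supseteq\mathcal K$, with orthogonal projections $H$ and $K$.

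> **Idle:** A vector $\mathbf x$ is *idle* if $\bar{\mathbf x}=\alpha\mathbf e$ for a scalar $\alpha$ with $\alpha\delta=0$.

Let $\Pi$ be the orthogonal projection onto the idle vectors. Then $\Pi=H$ if $\delta=0$, and $\Pi=K$ if $\delta>0$. An idle $\mathbf x$ has $\Delta\mathbf x=\alpha\delta=0$ on every transition, so $M\mathbf x=0$.

## 3 Convergence Proof

### 3.1 Steps are Orthogonal to Idle Vectors

**Lemma 1**
*If $\mathbf x$ is idle, then $\mathbf x\cdot\mathbf s(\mathbf v)=0$ for every $\mathbf v$.*

**Proof:**
Whenever $\bar{\mathbf x}=\alpha\mathbf e$, equations (2) and (1) give

$$\mathbf x\cdot\mathbf s(\mathbf v)=\varepsilon\alpha\,E[a_i-\bar v_i+(1-\delta)\bar v_j]=-\varepsilon\,\alpha\delta\,E[\bar v_i].\tag{4}$$

This is zero if $\alpha\delta=0$.
■

### 3.2 Vectors that are Not Idle Get Shorter

**Lemma 2**
*If $\varepsilon L<1$ and $\mathbf x$ is not idle, then $\|(I-\varepsilon M)\mathbf x\|<\|\mathbf x\|$.*

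**Proof:**
Square both sides of $(1-\delta)\bar x_j=\bar x_i-\Delta\mathbf x$, take averages, and use (1). This gives

$$2\,\mathbf x\cdot M\mathbf x=2E[\bar x_i\,\Delta\mathbf x]=E[(\Delta\mathbf x)^2]+\delta(2-\delta)\,E[\bar x_i^2].\tag{5}$$

By the Cauchy–Schwarz inequality, $\|M\mathbf x\|^2=\|E[(\Delta\mathbf x)\boldsymbol\psi_i]\|^2\le L\,E[(\Delta\mathbf x)^2]$. Therefore

$$\|\mathbf x\|^2-\|\mathbf x-\varepsilon M\mathbf x\|^2\;\ge\;\varepsilon(1-\varepsilon L)\,E[(\Delta\mathbf x)^2]+\varepsilon\,\delta(2-\delta)\,E[\bar x_i^2].$$

Neither term on the right is negative. Suppose both are zero. If $\delta>0$, the second term gives $\bar{\mathbf x}=0$. If $\delta=0$, the first gives $\bar x_i=\bar x_j$ on every legal transition, so $\bar{\mathbf x}$ is constant by strong connectivity. Either way $\mathbf x$ would be idle.
■

### 3.3 Adding Up the Steps

**Theorem 1**
*If $\varepsilon L<1$, then $\mathbf v^{(n)}$ converges at a geometric rate from every starting vector.*

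**Proof:**
Let $q$ be the maximum of $\|(I-\varepsilon M)\mathbf x\|$ over the compact set of unit vectors orthogonal to all idle vectors. (Take $q=0$ if that set is empty.) Lemma 2 gives $q<1$. Lemma 1 and (3) give $\|\mathbf s^{(n+1)}\|\le q\,\|\mathbf s^{(n)}\|$. So the series $\mathbf v^{(0)}+\sum_n\mathbf s^{(n)}$ converges, and $\mathbf v^{(n)}$ is within $q^n\|\mathbf s^{(0)}\|/(1-q)$ of its sum.
■

### 3.4 The Limit Formulae

**Theorem 2**
*The matrix $M+\Pi$ is nonsingular. Whenever $\mathbf v^{(n)}$ converges, its limit is*

$$(M+\Pi)^{-1}\mathbf r+\Pi\,\mathbf v^{(0)}.$$

**Proof:**
Let $\mathbf x\ne0$, and consider $\mathbf x\cdot(M+\Pi)\mathbf x=\mathbf x\cdot M\mathbf x+\|\Pi\mathbf x\|^2$. If $\mathbf x$ is idle, this equals $\|\mathbf x\|^2$. If not, Lemma 2, applied with any small step size, forces $\mathbf x\cdot M\mathbf x>0$. So $(M+\Pi)\mathbf x\ne0$.

Now let $\mathbf v$ be the limit. The steps tend to zero, so $M\mathbf v=\mathbf r$. Lemma 1 gives $\Pi\mathbf v=\Pi\mathbf v^{(0)}$. Since $M\Pi=0$, we have $(M+\Pi)(\mathbf v-\Pi\mathbf v^{(0)})=\mathbf r$.
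■

In [12] the matrix $M+\Pi$ is called $B_0$ when $\delta=0$, and $A_\delta$ when $\delta>0$. So we have both of Westerdale's conclusions.

> **Undiscounted case:** $\mathbf v^{(n)}\to\mathbf u+H\mathbf v^{(0)}$, where $\mathbf u=B_0^{-1}\Psi^\top D\,\mathbf a$.
>
> **Discounted case:** $\mathbf v^{(n)}\to\mathbf u_\delta+K\mathbf v^{(0)}$, where $\mathbf u_\delta=A_\delta^{-1}\Psi^\top D\,\mathbf a$.

### 3.5 The Step Size Parameter

The condition $\varepsilon L<1$ is the same for every discount. For the simple bucket brigade, where $\Psi=I$, it just says $\varepsilon<1$.

The constant 1 cannot be raised. Take two states that alternate, one feature with values $1$ and $-1$, and $\delta=0$. Then $L=1$ and $M=2$, so each step is $1-2\varepsilon$ times the one before. If $\varepsilon\ge1$, a nonzero step never shrinks.

Westerdale requires $\varepsilon$ to be small enough that $Q=I-\varepsilon(M+\Pi)$ has spectral radius below 1. On a particular chain this may admit some $\varepsilon$ with $\varepsilon L\ge1$, and those values are covered too. Lemma 1 and (3) give $\mathbf s^{(n)}=Q^n\mathbf s^{(0)}$, so under his condition the steps again decay geometrically, and Theorem 2 applies.

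## 4 Decreasing $\delta$

Put $\boldsymbol\tau=\Psi^\top\mathbf p$, so that $\boldsymbol\tau\cdot\mathbf x=E[\bar x_i]$.

If $\mathcal H\ne\mathcal K$, let $\mathbf y$ be the solution of $\Psi\mathbf y=\mathbf e$ that is orthogonal to $\mathcal K$. Then $\boldsymbol\tau\cdot\mathbf y=1$. (This $\mathbf y$ is $\beta^{-1}\boldsymbol\eta^\top$ in [12].) If $\mathcal H=\mathcal K$, let $\mathbf y=0$. In both cases $\mathcal H$ is spanned by $\mathcal K$ and $\mathbf y$.

**Theorem 3**
$\displaystyle\lim_{\delta\to0^+}\mathbf u_\delta=\mathbf u-(\boldsymbol\tau\cdot\mathbf u)\,\mathbf y$.

**Proof:**
Let $J=I-\mathbf y\boldsymbol\tau^\top$. Then $J\mathbf y=0$, and $M_0J=M_0$ because $\mathbf y$ is happy.

Let $\delta>0$ and $\varepsilon L<1$. The vector $\mathbf u_\delta$ is the limit from the starting vector $0$, so $M_\delta\mathbf u_\delta=\mathbf r$ and $K\mathbf u_\delta=0$. If $\mathbf y\neq0$, then (4) with $\mathbf x=\mathbf y$ and $\mathbf v=\mathbf u_\delta$ gives $\boldsymbol\tau\cdot\mathbf u_\delta=0$. So in both cases $J\mathbf u_\delta=\mathbf u_\delta$.

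Put $\mathbf w_\delta=\mathbf u_\delta-H\mathbf u_\delta$. Since $K\mathbf u_\delta=0$, the vector $H\mathbf u_\delta$ is a multiple of $\mathbf y$, and so $J\mathbf w_\delta=\mathbf u_\delta$. Also $H\mathbf w_\delta=0$. Hence

$$(M_\delta J+H)\,\mathbf w_\delta=\mathbf r .$$

As $\delta\to0$, the matrix on the left tends to the nonsingular matrix $M_0+H=B_0$. Therefore $\mathbf w_\delta\to\mathbf u$, and $\mathbf u_\delta=J\mathbf w_\delta\to J\mathbf u$.
■

This is the conclusion of section 4 of [12], where it is reached by following an eigenvalue and its eigenvectors as $\delta$ varies. Tsitsiklis and Van Roy [10] made an earlier comparison of the discounted and undiscounted limits.

## 5 Value Estimates

By Theorem 2, the starting vector contributes only an idle vector to the limit. So it shifts all the limiting estimates by the same amount, and subtracting the average estimate removes its effect. When $\mathcal H\ne\mathcal K$, Theorem 3 gives $\bar{\mathbf u}_\delta\to\bar{\mathbf u}-E[\bar u_i]\,\mathbf e$. A vanishing discount performs exactly that subtraction.

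Westerdale's *false payoffs* are $\hat{\mathbf a}=(I-P)\bar{\mathbf u}$. His conservation law $\Psi^\top D\hat{\mathbf a}=\Psi^\top D\mathbf a$ is the equation $M_0\mathbf u=\mathbf r$, which says that the step at the limit is zero.

## 6 Other Linear-TD(0) Methods

### 6.1 Raw Payoffs

Suppose the method uses $m_i$ in place of $a_i$. This adds $\varepsilon\bar m\boldsymbol\tau$ to the average step. Put $\mathbf z^{(n)}=\mathbf v^{(n)}-n\,\varepsilon\bar m\,\Pi\boldsymbol\tau$. Since $M\Pi=0$,

$$\mathbf z^{(n+1)}-\mathbf z^{(n)}=\mathbf s(\mathbf z^{(n)})+\varepsilon\bar m\,(I-\Pi)\boldsymbol\tau .$$

These steps are orthogonal to the idle vectors, and they satisfy (3). So if $\varepsilon L<1$, the proofs of Theorems 1 and 2 give

$$\mathbf v^{(n)}-n\,\varepsilon\bar m\,\Pi\boldsymbol\tau\;\longrightarrow\;(M+\Pi)^{-1}\big(\mathbf r+\bar m(I-\Pi)\boldsymbol\tau\big)+\Pi\mathbf v^{(0)}.$$

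If $\bar{\mathbf x}=\alpha\mathbf e$ then $\boldsymbol\tau\cdot\mathbf x=\alpha$. So $\Pi\boldsymbol\tau\ne0$ exactly when $\delta=0$ and $\mathcal H\ne\mathcal K$. In that case the weights drift linearly unless $\bar m=0$, which confirms what Westerdale expected in [12, subsection 6.1]. In every other case they converge.

### 6.2 Payoff from the Next State

Using $a_j$ in place of $a_i$ has the same effect on the average step as replacing $\mathbf a$ by $P\mathbf a$. The only property of $\mathbf a$ we used is that its average is zero, and $P\mathbf a$ has that property too. So Theorems 1, 2 and 3 hold with $P\mathbf a$ in place of $\mathbf a$.

## 7 What's New Here?

The convergence theorem and the formulae of Theorems 2 and 3 are Westerdale's. The contribution here is the shorter proof, together with the drift formula of subsection 6.1.

The ingredients have precedents. Equation (5) is a version of the Dirichlet form identity applied to TD by Ollivier [6] and by Liu and Olshevsky [4, Corollary 1]. In the discounted case, Lakshminarayanan and Szepesvári [3] used an estimate like that of Lemma 2 to get a step size that depends only on the size of the features. Kobeissi and Berthier [2] found the sharp discounted threshold. Working orthogonally to the happy vectors and appealing to compactness follows Zhang, Zhang and Maguluri [15]. Summing successive differences is Banach's device [1].

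The two earlier treatments we know of that allow arbitrary features with no discount are [12] and [14]. The table compares their handling of the average step with ours.

| | Westerdale [12] | Xie et al. [14] | This paper |
|---|---|---|---|
| Fixed point | from an inverse constructed before convergence | shown to exist first, by decomposing $\Psi$ | a consequence of convergence |
| Sign of $\mathbf x\cdot M\mathbf x$ | Geršgorin-type argument and spectral theorem | Perron–Frobenius theorem | one square, averaged |
| Decay | eigenvalues and spectral radius | drift of the distance to the set of fixed points | each step is shorter than the last |
| $\delta=0$ and $\delta>0$ | two arguments | hypotheses checked separately | one argument |
| Periodic chains | allowed | excluded | allowed |

Xie et al. also obtain rates for the random sequence and for TD($\lambda$), and we claim nothing about those.

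The second row alone could be simplified in either paper by quoting the Dirichlet form identity. But a proof that measures the distance to a fixed point would still have to produce one, choose the right one for the starting vector, and then show that the distance decays. Following the steps removes the first two tasks from the convergence proof. What remains is equation (4), the inequality in Lemma 2, and a geometric series.
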